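# The Critical Growth Degree for Static Cooperative Stabilization of Large Nonlinear Multi-Agent Systems under Arbitrarily Switching Symmetric M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the nonlinearities of a multi-agent system may grow if a static distributed law is to stabilize it with no dwell time. The agents have unity relative degree, known control direction, and input-to-state stable zero dynamics with locally linear gain. The measurement matrix switches among the symmetric $\mathcal M$ matrices with spectrum in $[1,K]$. We find an explicit critical degree $m^*(K)\in(1,2]$. Below it, one smooth gain function shared by all agents solves the problem, for any number of agents. For each degree above it, some plant admits no continuous static law, provided the agents are numerous enough and their unknown input coefficients range over a wide enough interval. The last proviso is unnecessary if the gains are identical or if $K>7+4\sqrt3$. It cannot be dropped in general: for known equal coefficients and $K<2+\sqrt3$, agents that raise their gains in turn can handle every growth rate.

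*Keywords:* Cooperative control, global robust stabilization, arbitrary switching, growth conditions, limits of feedback.

## 1 Introduction

Consider $N$ nonlinear agents
$$
\dot Z_i=F_i(Z_i,e_i,d(t)),\qquad \dot e_i=G_i(Z_i,e_i,d(t))+b_i\bar u_i, \tag{1}
$$
with states $(Z_i,e_i)\in\mathbb R^{n_i}\times\mathbb R$ and inputs $\bar u_i\in\mathbb R$. The functions $F_i,G_i$ are smooth and vanish at $(Z_i,e_i)=0$. The disturbance $d$ is piecewise continuous with values in a compact set $\mathbb D$. The unknown constants $b_i$ lie in a known interval $[b_m,b_M]\subset(0,\infty)$, and we put $\mu=b_M/b_m$.

Agent $i$ measures only the $i$th entry of the virtual output $y=H(t)e$, where $e=\mathrm{col}(e_1,\dots,e_N)$ and $H(t)$ is a piecewise constant matrix. Throughout, a *law* means a static feedback
$$
\bar u_i=-\kappa_i(y_i),\qquad i=1,\dots,N, \tag{2}
$$
with $\kappa_i$ continuous and $\kappa_i(0)=0$. The $\kappa_i$ need not be odd or monotone.

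**Problem 1.** Given (1) and a set $\mathcal H$ of $N\times N$ matrices, find a law that makes the origin globally asymptotically stable for all $b_i$ and $d$ as above and all piecewise constant $H:[0,\infty)\to\mathcal H$.

A single symmetric $\mathcal M$ matrix was treated by Dong and Huang [4]. Liu and Huang [8] allowed switching among symmetric $\mathcal M$ matrices, under a growth condition on $G_i$ and an average dwell time condition. In [9] they dropped the symmetry and the growth condition but kept the dwell time. This raises the opposite question: *if the dwell time is dropped, what growth condition is needed?*

For symmetric matrices, the design in [9] needs only bounds on the eigenvalues. We therefore fix $K>1$ and consider the set $\mathcal S_K$ of symmetric $\mathcal M$ matrices with spectrum in $[1,K]$. Define
$$
m^*(K)=\inf_{1<\alpha<K,\ \beta>\alpha}\frac{\ln Q(\alpha,\beta)}{\ln(\beta/\alpha)},\qquad Q(\alpha,\beta)=\frac{(\beta+1)(\beta+K)}{(\alpha-1)(K-\alpha)}. \tag{3}
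$$
This number equals $2$ for $K\le3+2\sqrt2$, and $m^*(K)-1$ is about $3.02/\sqrt K$ for large $K$. Under an input-to-state stability assumption on the $Z_i$-subsystems (Assumption 1), and with growth measured by the gain from $e_i$ to $G_i$, we prove the following for $\mathcal H=\mathcal S_K$.

1. Every plant of degree below $m^*(K)$ can be stabilized, for all $N$ and $\mu$.
2. For each $m>m^*(K)$, a plant of degree $m$ cannot be stabilized once $N$ and $\mu$ are large. For identical gains, or for $K>7+4\sqrt3$, this holds for every $\mu$ and already for a finite subset of $\mathcal S_K$.
3. If $\frac{K-1}{K+1}\sqrt{1+2\mu}<1$, nonidentical gains stabilize every plant, whatever its growth.

Critical exponents for output feedback go back to [10]. Sharp limits of feedback for discrete-time uncertain systems were found in [11] and extended to fixed networks in [6]. Those obstructions do not involve switching. Stability of switched positive systems for all gains in a class is studied in [1,2], whereas our gains are to be designed. The recent paper [3] gives a sufficient bound on the instability of linear agents over jointly connected networks with a dwell time. To our knowledge, no necessary growth condition for Problem 1 was known.

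We use three classical ideas: a small-gain argument in the spirit of [5], the sector inequality underlying the Kantorovich inequality, and the realization of convex combinations by fast switching [7].

**Notation.** An $\mathcal M$ matrix has nonpositive off-diagonal entries and spectrum in the open right half-plane. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For real $x,r$, put
$$\Phi(x,r)=(r-x)(Kx-r).$$
Let $\mathcal B_K\supset\mathcal S_K$ be the set of all real matrices with $\|H-\frac{K+1}2I\|\le\frac{K-1}2$. For $H\in\mathcal B_K$ and $y=He$, we have $\|y\|\le K\|e\|$ and
$$
\sum_i\Phi(e_i,y_i)=\tfrac{(K-1)^2}{4}\|e\|^2-\big\|y-\tfrac{K+1}2e\big\|^2\ge0. \tag{4}
$$

## 2 Preliminaries

We need three lemmas. The first describes the number (3).

**Lemma 2.1.**

(i) $1<m^*(K)\le2$, with $m^*(K)=2$ if and only if $K\le3+2\sqrt2$.

(ii) Suppose that
$$
1<m<m^*(K),\qquad\text{or}\qquad m=2\ \text{ and }\ K<3+2\sqrt2. \tag{5}
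$$
Then there are $a,\eta>0$ such that $a\,r|r|^{m-1}\ge\Phi(1,r)+\eta$ for all real $r$.

(iii) As $K\to\infty$, $\sqrt K\,(m^*(K)-1)\to2c_0$, where $c_0=\min_{w>0}(\cosh w)/w=1.5088\ldots$

*Proof.* Put $\alpha=\sqrt K\exp(-x)$, $\beta=\sqrt K\exp(z)$ and $h=(K+1)/(2\sqrt K)$. Then
$$
Q=\frac\beta\alpha\cdot\frac{h+\cosh z}{h-\cosh x},\qquad m^*-1=\inf_{\cosh x<h,\ x+z>0}\ \frac1{x+z}\ln\frac{h+\cosh z}{h-\cosh x}. \tag{6}
$$
For $1<m\le2$, define
$$
A=\max_{r>0}\frac{\Phi(1,r)}{r^m},\qquad B=\inf_{r>0}\frac{(r+1)(r+K)}{r^m}.
$$

Part (i). In (6), $x$ is bounded and the logarithm exceeds a positive multiple of $1+|z|$. Hence $m^*>1$. Letting $z\to\infty$ gives $m^*\le2$.

For $m=2$ we have $A=(K-1)^2/(4K)$ and $B=1$, the latter approached as $r\to\infty$. Thus $m^*=2$ if and only if $A\le1$, that is, $K\le3+2\sqrt2$.

Part (ii). We claim that $A<B$. For $m=2$ this follows from the values just found. For $m<m^*$, the extrema are attained at some $\alpha\in(1,K)$ and $\beta>0$, and the claim reads $Q>(\beta/\alpha)^m$. If $\beta>\alpha$, this follows from (3). Otherwise (6) gives $Q>\beta/\alpha\ge(\beta/\alpha)^m$.

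For $a\in(A,B)$, the function $ar|r|^{m-1}-\Phi(1,r)$ is positive on $\mathbb R$ and tends to infinity with $|r|$. Let $\eta$ be its minimum.

Part (iii). Fix $c>0$. As $h\to\infty$, the convex functions
$$h\ln\frac{h+\cosh z}{h-\cosh x}-c(x+z)$$
converge locally uniformly to the coercive function $\cosh x+\cosh z-c(x+z)$. Their minima therefore converge to its minimum, which is positive for $c<c_0$ and negative for $c>c_0$. By (6), $h(m^*-1)\to c_0$. $\square$

Next we define the growth of a plant. Sets $\mathcal Z_i(s)$, $s>0$, form an *absorbing family* for the $Z_i$-subsystem if the following hold.

- They are compact neighborhoods of $0$ that increase with $s$ and exhaust $\mathbb R^{n_i}$. Their diameters are $O(s)$ as $s\to0^+$.
- While $|e_i|\le s$, the state $Z_i$ cannot leave $\mathcal Z_i(s)$. If $|e_i|\le s$ from some time on, then $Z_i$ enters $\mathcal Z_i(s)$.

Given such families, set
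$$
g(s)=\max\{|G_i(Z_i,e_i,d)|:\ 1\le i\le N,\ Z_i\in\mathcal Z_i(s),\ |e_i|\le s,\ d\in\mathbb D\}.
$$
This function is nondecreasing, and $g(s)=O(s)$ as $s\to0^+$. The plant has *degree at most $m$* if $g(s)=O(s^m)$ as $s\to\infty$.

**Lemma 2.2.** Fix absorbing families, a law, and $b_i,d,H(\cdot)$. Suppose there is $c>1$ such that, for each $R>0$, some locally Lipschitz function $W(e)$ has two properties.

(a) $W(e)<W(e')$ whenever $0<c\|e\|\le\|e'\|$.

(b) Along solutions, $\dot W$ is at most a negative constant at almost all times when
$$
R/(2c)\le\|e\|\le cR\qquad\text{and}\qquad\max_i|G_i|\le g(cR). \tag{7}
$$
Then the origin is globally asymptotically stable.

*Proof.* Let a solution start in
$$\Omega(R)=\{\|e\|\le R,\ Z_i\in\mathcal Z_i(cR)\text{ for all }i\}.$$
While $\|e\|\le cR$, each $Z_i$ stays in $\mathcal Z_i(cR)$, so $|G_i|\le g(cR)$. By (a) and (b), $\|e\|$ cannot pass from $R$ to $cR$. The solution thus exists for all time and satisfies these bounds.

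By (b), at some time $\|e\|\le R/(2c)$. By (a) and (b), $\|e\|<R/2$ from then on. Hence the solution enters $\Omega(R/2)$, and the argument repeats. The sets $\Omega(R)$ are neighborhoods of the origin that exhaust the state space, and the bounds shrink to zero with $R$. This gives stability and global attractivity. $\square$

The negative results concern the following plant of degree $m$:
$$
\dot e_i=d_i(t)\psi(e_i)+b_i\bar u_i,\qquad \psi(x)=x(1+x^2)^{(m-1)/2},\quad |d_i|\le1. \tag{8}
$$
One may append $\dot Z_i=-Z_i$ to match (1).

For a nonempty set $J$ of agents, call a pair $(\xi,y)\in(0,\infty)^J\times\mathbb R^J$ *admissible* if
$$
y_i\le K\xi_i\ \ (i\in J),\qquad \sum_{i\in J}\Phi(\xi_i,y_i)\ge0.
$$
Extend both vectors by zero, put $w=K\xi-y$, and define
$$
H[\xi,y]=KI-\frac{ww^T}{\xi^Tw},
$$
with $H[\xi,y]=KI$ if $w=0$. Admissibility says that $w\ge0$ and $\|w\|^2\le(K-1)\xi^Tw$. Therefore $H[\xi,y]\in\mathcal S_K$, and this matrix maps $\xi$ to $y$.

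**Lemma 2.3.** Fix a law, the $b_i$, and $s\ne0$. In either case below, the closed loop (8), (2) has a nonzero periodic solution for some $d$ and some piecewise constant $H(t)\in\mathcal S_K$.

(i) There is a periodic family of admissible pairs $(\xi(t),y(t))$, with $\xi$ continuous and $y$ piecewise constant, such that
$$
s\dot\xi_i=-b_i\kappa_i(sy_i),\qquad i\in J. \tag{9}
$$

(ii) There are finitely many admissible pairs $(\xi^0,y^p)$ such that $0$ is a convex combination of the vectors $(\kappa_i(sy_i^p))_{i\in J}$. In this case only the matrices $H[\xi^0,y^p]$ are needed.

*Proof.* Let $\xi(t)$ satisfy (9), and let $H(t)$ leave $\mathbb R^J$ invariant. Then $e=s\xi$ is a closed-loop solution for $d_i=0$, $i\notin J$, and
$$
d_i=b_i\,\frac{\kappa_i(s(H\xi)_i)-\kappa_i(sy_i)}{\psi(s\xi_i)},\qquad i\in J.
$$
Suppose $\xi$ stays in a fixed compact subset of $(0,\infty)^J$ and $y$ in a fixed finite set. Then $|d_i|\le1$ as soon as $H\xi-y$ is uniformly small.

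In case (i), this is achieved by freezing $H[\xi(t),y(t)]$ on the intervals of a fine partition that contains the jumps of $y$.

In case (ii), let $\theta_p$ be the convex weights. Apply $y=y^p$ and $H=H[\xi^0,y^p]$ for times $\theta_pT$ in cyclic order. The solution of (9) starting at $\xi^0$ is $T$-periodic, and it tends uniformly to $\xi^0$ as $T\to0$. $\square$

## 3 Main Result

**Assumption 1.** Each $Z_i$-subsystem has an absorbing family.

**Remark 3.1.** The exp-ISS assumption of [9] implies Assumption 1. It provides proper positive definite functions $V_i$ with $\|Z_i\|^2=O(V_i)$ near $0$ and $\dot V_i\le-\lambda V_i+\pi_i(e_i)$, where $\pi_i$ is smooth and positive definite. Choose $\pi\in\mathcal K_\infty$ with $\pi(|e_i|)\ge\pi_i(e_i)$ and $\pi(s)=O(s^2)$ near $0$. Then take $\mathcal Z_i(s)=\{V_i\le2\pi(s)/\lambda\}$.

**Theorem 3.1.** Under Assumption 1, let the plant have degree at most $m$, where $m$ satisfies (5). For every $N$ and $\mu$, there are $k,a,\epsilon>0$ such that
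$$
\bar u_i=-k\big[K+1+a(\epsilon^2+y_i^2)^{(m-1)/2}\big]y_i \tag{10}
$$
solves Problem 1 for $\mathcal B_K$, and hence for $\mathcal S_K$.

*Proof.* Take $a,\eta$ from Lemma 2.1(ii). Setting $r=0$ there shows that $\eta\le K$, so
$$(K+1)r=\Phi(1,r)+r^2+K\ge\Phi(1,r)+\eta.$$
Define
$$
\kappa_0(r)=(K+1)r+ar|r|^{m-1},\qquad v(x)=\int_0^x\frac{r\,dr}{1+|r|^{m-1}}.
$$
For $e_i\neq0$ and $r=y_i/e_i$,
$$
e_i\kappa_0(y_i)=e_i^2\big[(K+1)r+|e_i|^{m-1}ar|r|^{m-1}\big]\ge e_i^2(1+|e_i|^{m-1})\big(\Phi(1,r)+\eta\big).
$$
Thus $v'(e_i)\kappa_0(y_i)\ge\Phi(e_i,y_i)+\eta e_i^2$, which also holds when $e_i=0$. By (4),
$$
\sum_iv'(e_i)\kappa_0(y_i)\ge\eta\|e\|^2. \tag{11}
$$

Choose $\epsilon$ with $aK\epsilon^{m-1}\le\eta/2$. The quantity $-\bar u_i/k$ differs from $\kappa_0(y_i)$ by at most $a\epsilon^{m-1}|y_i|$, and $|v'(e_i)|\le|e_i|$. Hence $W=\sum_iv(e_i)/b_i$ satisfies
$$
\dot W\le-\frac{k\eta}2\|e\|^2+\frac1{b_m}\sum_i|v'(e_i)|\,|G_i|.
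$$

Since $m\le2$, the even function $v$ is convex. Take $c=2N^{3/2}\mu$. If $0<c\|e\|\le\|e'\|$, then
$$
W(e')\ge\frac{v(c\|e\|/\sqrt N)}{b_M}\ge\frac{2Nv(\|e\|)}{b_m}>W(e).
$$
This is property (a). There is $C_g$ with $g(s)\le C_g(s+s^m)$ for all $s>0$. Under (7) we have $|v'(e_i)||G_i|\le v'(cR)g(cR)\le C_gc^2R^2$, so
$$
\dot W\le-\Big(\frac{k\eta}{8c^2}-\frac{NC_gc^2}{b_m}\Big)R^2.
$$
For large $k$, Lemma 2.2 applies. $\square$

The next theorem shows that the exponent cannot be improved.

**Theorem 3.2.** Let $m>m^*(K)$. There are $N_*$ and $\mu_*$, depending only on $K$ and $m$, such that the following hold for the plant (8) with $N\ge N_*$.

(i) For some finite $\mathcal H\subset\mathcal S_K$ and every $\mu\ge1$, no law with $\kappa_1=\dots=\kappa_N$ solves Problem 1.

(ii) If $K>7+4\sqrt3$, then for some finite $\mathcal H\subset\mathcal S_K$ and every $\mu\ge1$, no law solves Problem 1.

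(iii) If $\mu\ge\mu_*$, no law solves Problem 1 for $\mathcal S_K$.

*Proof.* By (3), we can choose $\alpha\in(1,K)$, $\beta>\alpha$ and integers $1\le\ell<L$ such that, with $q=\beta/\alpha$,
$$
1<Q(\alpha,\beta)\le\Lambda:=\frac{L-\ell}{\ell}<q^m.
$$
Suppose a law solves the problem. With $H=KI$ and $d_i=1$, each scalar equation $\dot e_i=\psi(e_i)-b_i\kappa_i(Ke_i)$ is globally asymptotically stable. Hence
$$
\operatorname{sgn}(x)\,\kappa_i(Kx)>|x|^m/b_M,\qquad x\neq0. \tag{12}
$$
Put $x_\nu=\alpha(-q)^\nu$ and $f_i(\nu)=|\kappa_i(x_\nu)|$ for $\nu\in\mathbb Z$. By (12), $f_i(\nu)$ is at least a positive constant times $q^{m\nu}$.

**Step 1: most gains grow slowly.** We claim that, for each $x\ne0$, fewer than $L$ agents violate
$$
|\kappa_i(-qx)|<\Lambda|\kappa_i(x)|. \tag{13}
$$
Otherwise, let $J$ consist of $L$ violators, and put
$$
\theta_i=\frac{|\kappa_i(x)|}{|\kappa_i(x)|+|\kappa_i(-qx)|}\le\frac\ell L,\qquad i\in J.
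$$
The vertices of the polytope $\{\theta\in[0,1]^J:\sum\theta_i\le\ell\}$ are the indicators of the sets $S\subset J$ with $|S|\le\ell$. So $\theta$ is a convex combination of these indicators.

Let $y^S_i=-\beta$ on $S$ and $y_i^S=\alpha$ on $J\setminus S$. Since $Q\le\Lambda$, each pair $(\mathbf 1,y^S)$ is admissible. For $s=x/\alpha$, the same combination of the numbers $\kappa_i(sy^S_i)$ is
$$
\theta_i\kappa_i(-qx)+(1-\theta_i)\kappa_i(x)=0.
$$
Lemma 2.3(ii) gives a nonzero periodic solution, a contradiction.

The matrices used so far form a finite set independent of $x$ and of the law. For identical gains and $N\ge L$, the claim gives $f_i(\nu+1)<\Lambda f_i(\nu)$ for all $\nu$. Since $\Lambda<q^m$, this contradicts (12) and proves (i).

**Step 2: reduction to a bound on jumps.** Nonidentical gains may jump one at a time, which Step 1 does not exclude. It suffices to find an integer $M\ge0$ and $C\ge1$, depending only on $K,m$, with the following property.

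(P) For all $j$ and $\nu$, if $f_i(\nu)\ge f_j(\nu)$ for at least $M$ agents $i\ne j$, then $f_j(\nu+1)<Cf_j(\nu)$.

Indeed, let $\Sigma(\nu)$ be the sum of the $N-M$ smallest numbers among the $\ln f_i(\nu)$. Applying (13) and (P) to the agents in this sum gives
$$
\Sigma(\nu+1)\le\Sigma(\nu)+(N-M)\ln\Lambda+L\ln C.
$$
Let $\nu\to\infty$ and use (12). We obtain $(N-M)\ln(q^m/\Lambda)\le L\ln C$, which fails for large $N$.

**Step 3: proof of (P) for $K>7+4\sqrt3$.** Put $\gamma=(K+1)/\sqrt2$. On an ordered pair of agents $(j,i)$, take $\xi^0=(1,\sqrt2)$ and
$$
y^1=(\sqrt K,\,-\gamma q^{-n}),\qquad y^2=(-q^{1/n}\sqrt K,\,\gamma),\qquad y^3=K\xi^0.
$$
As $n\to\infty$, the sums of $\Phi$ for $y^1$ and $y^2$ tend to
$$
\sqrt K\,(K-4\sqrt K+1)\qquad\text{and}\qquad\tfrac12(\sqrt K+1)^2(K-4\sqrt K+1).
$$
Both limits are positive. Fix an odd $n$ for which all three pairs are admissible.

Up to the common sign of $s$, the three vectors in Lemma 2.3(ii) have the form $(a_1,-a_2)$, $(-a_3,a_4)$ and $(a_5,a_6)$, with all $a_r>0$. If $a_2a_3=a_1a_4$, the first two point in opposite directions. If $a_2a_3>a_1a_4$, the cone they generate contains the negative quadrant. In both cases $0$ lies in the convex hull of the three vectors. Hence $a_2a_3<a_1a_4$, that is,
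$$
\frac{|\kappa_j(-q^{1/n}\sqrt Ks)|}{|\kappa_j(\sqrt Ks)|}<\frac{|\kappa_i(\gamma s)|}{|\kappa_i(-\gamma q^{-n}s)|},\qquad i\ne j,\quad s\ne0.
$$

Let $N\ge nL+2$. Since $n$ is odd, $n$ multiplications by $-q$ lead from $-\gamma q^{-n}s$ to $\gamma s$. By Step 1, some $i\ne j$ satisfies (13) at each of them. Therefore
$$|\kappa_j(-q^{1/n}x)|<\Lambda^n|\kappa_j(x)|\qquad\text{for all }j\text{ and }x\ne0.$$
Iterating $n$ times gives (P) with $M=0$ and $C=\Lambda^{n^2}$. We have added finitely many matrices, independent of the law, so (ii) follows.

**Step 4: proof of (P) for large $\mu$.** We regard $\sum\Phi$ as a budget that must stay nonnegative. A slow agent pays for raising many fast agents, one after another. Together they then pay for brief upward pushes on the slow agent. If its gain has a large jump, these pushes restore what it lost.

*Constants.* Put $\varphi=\Phi(1,\alpha)/2$. Choose $\delta\in(0,\frac12)$ such that $\Phi(x,\alpha)\ge\varphi$ for $|x-1|\le\delta$. Then choose, in this order:

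- an even $k>0$ such that $a=q^{-k}$ satisfies $2(K+1)a^2\le\varphi/2$;
- an integer $n$ with $n\varphi a^2\ge(\beta+2)(\beta+2K)$;
- an even $l>k$ such that $\varepsilon=\alpha q^{-l}$ satisfies $\varepsilon<a/2$ and $nK\varepsilon^2\le\varphi/2$.

Set
$$
\Gamma=\Lambda^{l+1},\quad\Theta=2\Gamma/\delta,\quad C=(2\Theta)^n,\quad M=n+(l+1)L,\quad\mu_*=\Theta^{n+1}.
$$

Suppose (P) fails at some $\nu$ for some agent, which we relabel $0$. Apply Step 1 at $x_{\nu-l-1},\dots,x_{\nu-1}$. At least $n$ other agents then satisfy
$$
f_i(\nu)\ge f_0(\nu),\qquad f_i(\nu'')\le\Gamma f_i(\nu')\quad\text{for }\nu-l-1\le\nu'\le\nu''\le\nu. \tag{14}
$$
Call $n$ of them *helpers*, and label them $1,\dots,n$ so that $f_i(\nu-k)$ is nondecreasing in $i$. Take $b_0=b_m$ and $b_i=b_m\Theta^{i+1}\le b_M$.

We construct a periodic solution of (9) on $J=\{0,\dots,n\}$ with $s=(-q)^\nu$. By (12), $\dot\xi_i$ has the sign of $-y_i$. When $y_i=x_r$, the speed is $b_if_i(\nu+r)/|s|$. Put
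$$
v_0=b_0f_0(\nu)/|s|,\qquad v_i=b_if_i(\nu-k)/|s|\quad(i\ge1).
$$
By (14) and the labeling, $v_1\ge\Theta^2v_0/\Gamma$, and $v_{i+1}\ge\Theta v_i$ for $i\ge1$.

*The helpers.* A helper *rests* at $\xi_i=\varepsilon$ with $y_i=0$, except during its *cycles*. A cycle has three phases:

1. a rise from $\varepsilon$ to $a$, with $y_i=-\varepsilon/q=x_{-l-1}$;
2. a fall to $(1-\delta)a$, with $y_i=\alpha a=x_{-k}$;
3. a fall to $\varepsilon$, with $y_i=\varepsilon=x_{-l}$.

Call the second phase a *window*. Its length is $\tau_i=\delta a/v_i$. By (14), all three speeds are at least $v_i/\Gamma$, so a cycle has length
$$T_i\le2a\Gamma/v_i=\Theta\tau_i.$$
In particular, $T_{i+1}\le\tau_i$.

Let helper $1$ repeat its cycle forever. In each window of helper $i<n$, let helper $i+1$ perform $\lfloor\tau_i/T_{i+1}\rfloor$ cycles. These fill at least half of that window. The windows of helper $n$ therefore occupy at least the fraction $(2\Theta)^{-n}=1/C$ of each period $T_1$.

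*Agent $0$.* It falls at speed $v_0$ when $y_0=\alpha$. Since (P) fails, it rises at a speed $v_0'\ge Cv_0$ when $y_0=-\beta$. In each period, apply $y_0=-\beta$ on finitely many intervals inside the windows of helper $n$, of total length
$$T_1\frac{v_0}{v_0+v_0'}\le\frac{T_1}C,$$
and apply $y_0=\alpha$ otherwise. Then $\xi_0$, started at $1$, is $T_1$-periodic. Moreover,
$$|\xi_0-1|\le v_0T_1\le2a\Gamma^2/\Theta^2\le\delta.$$

*Admissibility.* A helper contributes to $\sum\Phi$ at least $\varphi a^2$ in a window and exactly $-K\varepsilon^2$ at rest. In phases 1 and 3 it contributes at least $-2(K+1)a^2$. By the nesting, at most one helper is in phase 1 or 3 at any time. Thus, when $y_0=\alpha$,
$$
\sum_{i\in J}\Phi(\xi_i,y_i)\ge\varphi-2(K+1)a^2-nK\varepsilon^2\ge0.
$$
When $y_0=-\beta$, all helpers are in windows, and
$$
\sum_{i\in J}\Phi(\xi_i,y_i)\ge n\varphi a^2-(\beta+2)(\beta+2K)\ge0.
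$$
Finally, at all times either $y_i\le\xi_i$ or $\Phi(\xi_i,y_i)>0$. Each of these implies $y_i\le K\xi_i$.

Lemma 2.3(i) now gives a nonzero periodic solution. This contradiction proves (P), and hence (iii). $\square$

The condition on $\mu$ in part (iii) cannot be omitted. When it fails, raising the gains one agent at a time can succeed.

**Theorem 3.3.** Under Assumption 1, suppose that
$$
\chi:=1-\frac{K-1}{K+1}\sqrt{1+2\mu}>0. \tag{15}
$$
For every $N$, and with no growth condition, Problem 1 for $\mathcal B_K$ is solved by a law $\bar u_i=-\rho_i(y_i)y_i$. Here each $\rho_i$ is smooth, even, positive and nondecreasing on $[0,\infty)$.

*Proof.* Put $c=2\sqrt\mu$ and $\Theta=8\sqrt NKc^3/\chi$. Let $s_n=\Theta^n$ for $n\ge0$, and $s_{-1}=0$. Define the nondecreasing sequence
$$
k_l=\frac\Theta{b_m}\Big(1+\sup_{0<s\le s_{(l+1)N}}\frac{g(s)}s\Big),\qquad l\ge0.
$$
Let $\rho_i$ equal $k_0$ near zero. For each $l\ge0$ and $n=lN+i-1$, let it rise smoothly from $k_l$ to $k_{l+1}$ on $[s_n/2,s_n]$. Keep it constant between these intervals, and extend it evenly.

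Given $R>0$, let $n\ge0$ be the least integer with $KcR\le s_{n+1}/2$. Then $s_{n-1}\le2KcR/\Theta$. Write $n=lN+j-1$ with $1\le j\le N$. Split the agents into the three blocks $\{i<j\}$, $\{j\}$ and $\{i>j\}$, and set
$$
W=\max_JW_J,\qquad W_J=\sum_{i\in J}e_i^2/b_i,
$$
where $J$ runs over the blocks. Since $\|e\|^2/(3b_M)\le W\le\|e\|^2/b_m$, property (a) of Lemma 2.2 holds.

Assume (7), and let $J$ attain the maximum. Each other block $J'$ has $\|e_{J'}\|^2\le\mu\|e_J\|^2$. Hence $\|e\|\le\sqrt{1+2\mu}\,\|e_J\|\le c\|e_J\|$, which gives
$$
e_J^Ty_J\ge\tfrac{K+1}2\|e_J\|^2-\tfrac{K-1}2\|e_J\|\|e\|\ge\chi\|e_J\|^2 \tag{16}
$$
and
$$
\|e_J\|\ge\frac R{2c^2},\qquad\sqrt N\,s_{n-1}\le\frac\chi2\|e_J\|,\qquad|y_i|\le\frac{s_{n+1}}2. \tag{17}
$$

Suppose first that $J$ is $\{i<j\}$ or $\{i>j\}$, and put $k_J=k_{l+1}$ or $k_J=k_l$, respectively. For $i\in J$, the function $\rho_i$ equals $k_J$ on $[s_{n-1},s_{n+1}/2]$ and is at most $k_J$ on $[0,s_{n-1}]$. Thus $|\rho_i(y_i)y_i-k_Jy_i|\le k_Js_{n-1}$.

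If instead $J=\{j\}$, then (16) and (17) give $|y_j|\ge s_{n-1}$, so $\rho_j(y_j)\ge k_l$. In all cases, therefore,
$$
\sum_{i\in J}e_i\rho_i(y_i)y_i\ge\tfrac12k_l\chi\|e_J\|^2.
$$

Since $cR\le s_{(l+1)N}$, we have $g(cR)\le cRb_mk_l/\Theta$. By (17),
$$
\sum_{i\in J}\frac{|e_i||G_i|}{b_i}\le\frac{\sqrt N\,cR\,k_l}{\Theta}\|e_J\|\le\tfrac14k_l\chi\|e_J\|^2.
$$
So $\dot W_J\le-\frac12k_l\chi\|e_J\|^2$ for every maximizing block. With (17), this gives property (b), and Lemma 2.2 applies. $\square$

**Remark 3.2.** For $\mu=1$, condition (15) reads $K<2+\sqrt3$. In this range, the largest degree that identical gains can handle for all $N$ is exactly two, whereas nonidentical gains handle every growth rate.

**Remark 3.3.** Theorem 3.2 concerns static time-invariant laws and general $\mathcal M$ matrices, as in the stabilization problem of [9]. Its families contain matrices with negative row sums. It therefore makes no claim about the smaller class of matrices arising from graphs with nonnegative weights.

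**Example 1.** Let $K=5$ and $N=40$. By Theorem 3.1, identical gains stabilize every plant of degree at most two that satisfies Assumption 1. Now take $\alpha=2$, $\beta=8$, $\ell=1$ and $L=40$, so that $Q=\Lambda=39<4^3$. The proof of Theorem 3.2(i) uses the 42 matrices
$$
5I,\qquad 5I-\tfrac3{40}\mathbf 1\mathbf 1^T,\qquad 5I-\tfrac1{130}w_pw_p^T\quad(p=1,\dots,40),
$$
where $w_p$ has $p$th entry $13$ and all other entries $3$. Under arbitrary switching among them, no common gain function stabilizes $\dot e_i=d_i(t)(e_i+e_i^3)+\bar u_i$, $|d_i|\le1$.

**Example 2.** Let $K=17+12\sqrt2$. For $m=3/2$, the extrema $A$ and $B$ in Lemma 2.1 are attained at $\alpha=(2\sqrt3-3)\sqrt K$ and $\beta=(2\sqrt3+3)\sqrt K$. There $\beta/\alpha=(2+\sqrt3)^2$ and $Q=(2+\sqrt3)^3$. Hence $A=B$ and $m^*(K)=3/2$. By Theorem 3.2(ii), this is the threshold for large networks even with known $b_i$ and individually designed gains.

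## 4 An Application

Theorems 3.1 and 3.3 need neither symmetry nor a sign pattern. They therefore give output regulation over directed networks whose weights may have either sign. As in [8,9], consider
$$
\begin{aligned}
\dot z_i&=f_i(z_i,x_i,v,w),& \dot x_i&=g_i(z_i,x_i,v,w)+b_i(w)u_i,\\
\dot v&=Sv,& e_i&=x_i-x_0(v,w).
\end{aligned} \tag{18}
$$
The functions are smooth, and $f_i,g_i,x_0$ vanish when $(z_i,x_i,v)=0$. The parameter $w$ is constant, $d=(v,w)$ stays in a known compact set, and $b_i(w)\in[b_m,b_M]$. Agent $i$ measures
$$y_i=\sum_{j=0}^Na_{ij}(t)(x_i-x_j),$$
with piecewise constant real weights. Thus $y=H(t)e$, where $h_{ii}=\sum_{j\ne i}a_{ij}$ (including $j=0$) and $h_{ij}=-a_{ij}$ for $j\ne i$.

**Assumption 2.** The exosystem is neutrally stable. The regulator equations of each agent have a global smooth solution that vanishes at $v=0$ and whose input component is polynomial in $v$.

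We use the following reduction from [9, Section 4]. Under Assumption 2, there are Hurwitz matrices $M_i$, columns $N_i$ and rows $\Psi_i$ such that the controller
$$
u_i=\bar u_i+\Psi_i\zeta_i,\qquad\dot\zeta_i=M_i\zeta_i+N_iu_i \tag{19}
$$
turns (18), in error coordinates, into
$$
\begin{aligned}
\dot{\bar z}_i&=\bar f_i(\bar z_i,e_i,d),\\
\dot{\bar\zeta}_i&=M_i\bar\zeta_i+b_i^{-1}\big(M_iN_ie_i-N_i\bar g_i(\bar z_i,e_i,d)\big),\\
\dot e_i&=\bar g_i(\bar z_i,e_i,d)+b_i\Psi_i\bar\zeta_i+\Psi_iN_ie_i+b_i\bar u_i.
\end{aligned} \tag{20}
$$
Here $\bar f_i,\bar g_i$ are the deviations of $f_i,g_i$ from their steady-state values. Global asymptotic stability of (20) implies that all solutions of (18), (19) are bounded and that $e(t)\to0$.

**Theorem 4.1.** Let Assumption 2 hold. Let the $\bar z_i$-subsystems have absorbing families, and let $g_0$ be the growth function defined by these families and the $\bar g_i$. Suppose either that (15) holds, or that $g_0(s)=O(s^m)$ at infinity for some $m$ satisfying (5). Then a controller (19), (2) achieves bounded solutions and $e(t)\to0$ from every initial state, for every piecewise constant $H(t)\in\mathcal B_K$.

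*Proof.* Let $\bar{\mathcal Z}_i(s)$ be the given families, and let $P_iM_i+M_i^TP_i=-I$. When $|e_i|\le s$ and $\bar z_i\in\bar{\mathcal Z}_i(s)$, the forcing term of the $\bar\zeta_i$-equation is bounded by a constant times $s+g_0(s)$. For large $C_1$, the sets
$$
\bar{\mathcal Z}_i(s)\times\{\bar\zeta_i^TP_i\bar\zeta_i\le C_1(s+g_0(s))^2\}
$$
therefore form an absorbing family for $Z_i=\mathrm{col}(\bar z_i,\bar\zeta_i)$. The growth function of (20) is then at most a constant times $s+g_0(s)$. Apply Theorem 3.3 or Theorem 3.1. $\square$

**Remark 4.1.** Any finite family with $H_p+H_p^T$ positive definite lies in some $\mathcal B_K$ after a common rescaling. Scale it so that $e^TH_pe\ge2\|e\|^2$, and take $K\ge\max_p\|H_p\|^2$. Then (4) holds for all $e$.

## 5 Conclusion

Under arbitrary switching in $\mathcal S_K$, the number $m^*(K)$ is the supremum of the growth degrees that static distributed laws can handle for all network sizes and all ranges of the input coefficients. It never exceeds two, however close $K$ is to one. When (15) holds, gains raised in turn remove the restriction.

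Two cases are not settled here. One is the endpoint $m=m^*(K)$ for $K\ge3+2\sqrt2$. The other is the behavior of nonidentical gains when $K\le7+4\sqrt3$, (15) fails and $\mu<\mu_*$.
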